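# Deterministic Complexity of Equations with Well-Conditioned Jacobians and of Proximal Steps for General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for general variational inequalities solve a nonlinear system at every step. We study how the cost of such a system depends on the dimension. Let $g:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and expanding, with a zero in the unit ball, and let its Jacobian have condition number at most $K$ almost everywhere. No bound on the Lipschitz constant is assumed. We show that $e^{CK^6n}\lceil\log_2(1/\varepsilon)\rceil$ evaluations locate the zero within distance $\varepsilon\le 1/2$. Conversely, for large $n$ and $K\ge\log_2\log_2 n$, every deterministic method needs $K^{cn}$ evaluations in the worst case, even with exact values and derivatives. The same lower bound holds for one inexact step of the approximate proximal point algorithm of Sun and Tian.

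**Keywords:** General variational inequalities, proximal subproblem, oracle complexity, condition number, online embedding.

**AMS Subject Classification:** 90C33, 90C60, 65H10, 30C65

## 1 Introduction

General variational inequalities (GVI) were introduced by Noor [2]. In the separable case considered by Sun and Tian [1], one seeks $u^*=(x^*,y^*)$ with

$$F(u^*)\in\Omega,\qquad (u-F(u^*))^\top G(u^*)\ge0\quad\forall u\in\Omega, \tag{1}$$

where $F(u)=(f_1(x),f_2(y))$, $G(u)=(g_1(x),g_2(y))$ and $\Omega=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$. They assume that each $f_i$ is monotone and Lipschitz relative to $g_i$. They also assume that $g_i$ is continuous and *nonsingular*, meaning $|g_i(x)-g_i(x')|\ge\rho_i|x-x'|$ with $\rho_i>0$. They impose no Lipschitz bound on $g_i$.

The implicit and proximal methods for such problems [1, 3, 4, 5] solve a nonlinear subproblem in each iteration. Remark 3.1 of [1] regards the subproblem as easier than (1) because it is strongly monotone. We ask what it costs. The basic case is $f_1=g_1=g$, where strong monotonicity of the pair is exactly nonsingularity of $g$ and the problem becomes $g(x)=0$.

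If the Jacobian is Lipschitz and uniformly invertible, Gauss–Newton methods have global bounds in terms of its Lipschitz constant [6]. Without nonsingularity, exponential lower bounds for zeros and fixed points are classical [7]; see also [8]. An exponential deterministic bound for Goldstein stationarity appears in [9], and inversion of bi-Hölder and bi-Lipschitz maps is studied within computable analysis in [10]. These results do not determine the dependence on $n$ for nonsingular maps with well-conditioned Jacobians.

Let $Q(n,K,\varepsilon)$ be the deterministic evaluation complexity of the class described in the abstract. We prove that, for $0<\varepsilon\le1/2$ and absolute constants $c,C>0$,

$$K^{cn}\ \le\ Q(n,K,\varepsilon)\ \le\ e^{CK^6n}\lceil\log_2(1/\varepsilon)\rceil. \tag{2}$$

The upper bound holds for all $n\ge2$ and $K\ge1$. The lower bound holds for large $n$ and $K\ge\log_2\log_2n$, with no limit on the precision of queries or answers. Thus $Q(n,K,1/2)=\exp(n^{1+o(1)})$ when $\log_2\log_2n\le K\le n^{o(1)}$. The hard maps can be taken Hölder on bounded sets with any prescribed exponent below one. Their Lipschitz constants are not uniformly bounded, so the lower bound is not a statement about uniformly bi-Lipschitz maps.

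The upper bound rests on a distortion estimate whose constant depends only on $K$. The classical estimates for quasiconformal maps [12, 13] are stated in terms of $n$ or of the maximal dilatation, which here can be $K^{n-1}$.

The lower bound uses a resisting oracle [11] that returns all values in a fixed hyperplane. This requires an online embedding, a notion studied in [20], that works against adaptive queries at all scales. We obtain one by combining Assouad's construction [19] with a recursion from differential privacy [18]. We then extend the answers to the whole space, using ideas of Whitney [21] and Klee [22].

Section 2 fixes the model. Section 3 gives the method and the upper bound, Section 4 proves the lower bound and applies it to [1], and Section 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B(x,r)$ for a closed ball. The letter $C$ denotes absolute constants. When two points $x,x'$ are under discussion, $\Delta F$ means $F(x)-F(x')$.

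**Definition 2.1.** For $n\ge2$ and $K\ge1$, the class $\mathcal G_n(K)$ consists of the maps $g:\mathbb R^n\to\mathbb R^n$ such that

(a) $g$ is locally Lipschitz and $|g(x)-g(x')|\ge|x-x'|$ for all $x,x'$;

(b) $\|g'(x)\|\,\|g'(x)^{-1}\|\le K$ for almost every $x$;

(c) $g(x^*)=0$ for some $x^*$ with $|x^*|\le1$.

By (a) and invariance of domain, $g$ is a homeomorphism of $\mathbb R^n$.

**Definition 2.2.** An *evaluation* at $x$ returns the germ of $g$ at $x$, hence its value and all derivatives that exist there. A *deterministic method* chooses each evaluation point, and finally an output $\hat x$, as an arbitrary function of the earlier answers. The number $Q(n,K,\varepsilon)$ is the least number of evaluations with which such a method guarantees $|\hat x-x^*|\le\varepsilon$ on $\mathcal G_n(K)$.

We use the following standard facts.

**Lemma 2.1.**

(a) (Kirszbraun [15]) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

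(b) A maximal $t$-separated subset of the unit ball of $\mathbb R^k$ is a $t$-net, and it has between $t^{-k}$ and $(1+2/t)^k$ points.

(c) Let $\zeta$ be a standard Gaussian vector in a Euclidean space, and let $\gamma(a)=(\cos\zeta^\top a,\sin\zeta^\top a)\in L^2$. Then $\langle\gamma(a),\gamma(a')\rangle=e^{-|a-a'|^2/2}$, and

$$\tfrac12\min\{1,|a-a'|\}\le|\gamma(a)-\gamma(a')|\le\min\{2,|a-a'|\}, \tag{3}$$

$$|\gamma(a')-\gamma(a)-\gamma'(a)(a'-a)|\le|a-a'|^2. \tag{4}$$

We also need a form of the Johnson–Lindenstrauss lemma [16].

**Lemma 2.2.** Let $\Lambda\ge16$ and $N\le\Lambda^{k/8}$. Let $u_1,\dots,u_N\in\mathbb R^k$, and let $w_1,\dots,w_N$ lie in a Hilbert space. There is a linear map $G$ into $\mathbb R^k$ such that, for all $i,j$,

$$|G(w_i-w_j)|\le|w_i-w_j|\le\Lambda\,|u_i-u_j+G(w_i-w_j)|.$$

*Proof.* On the span of the $w_i$, give $G$ independent centered Gaussian entries of variance $1/(k\Lambda)$. For a fixed pair, the first inequality fails with probability at most $\Pr(\chi_k^2>k\Lambda)\le(\Lambda e^{1-\Lambda})^{k/2}$. Translating a centered ball does not increase its Gaussian measure [17], so the second fails with probability at most $\Pr(\chi^2_k<k/\Lambda)\le(e/\Lambda)^{k/2}$. Both bounds are at most $\Lambda^{-k/4}$, and $N(N-1)\Lambda^{-k/4}<1$. ∎

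## 3 A Search Method and Its Complexity

**Algorithm 3.1.** Residual search.

*Step 0.* Given $\varepsilon,\tau\in(0,1)$, set $x^0=0$ and $k=0$.

*Step 1.* If $2^{-k}\le\varepsilon$, output $x^k$.

*Step 2.* Evaluate $g$ on a $\tau2^{-k-1}$-net of $\mathbb B(x^k,2^{-k})$ with at most $(1+4/\tau)^n$ points. Let $x^{k+1}$ minimize $|g|$ on the net.

*Step 3.* Increase $k$ by one and return to Step 1.

We show that $\tau$ can be chosen independently of $n$. Let $\omega$ be the volume of the unit ball. For a Lipschitz map $F$ on a ball $\mathbb B$, let $F_{\mathbb B}$ be its mean, and put

$$E(F,\mathbb B)=\Big(\omega^{-1}\int_{\mathbb B}\|F'\|^n\Big)^{1/n}.$$

If $\mathbb B$ has radius $r$ and $\mathbb B'\subset\mathbb B$ has radius at least $r/2$, then

$$|F_{\mathbb B}-F_{\mathbb B'}|\le2E(F,\mathbb B). \tag{5}$$

Indeed, interpolate the centers and radii linearly over unit time. Points of the moving ball have speed at most $r$, and Hölder's inequality bounds the mean of $\|F'\|$ on that ball by $2E(F,\mathbb B)/r$.

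The next lemma is Morrey's isoperimetric argument [14], with the constants tracked.

**Lemma 3.1.** Let $F:\mathbb B(x,s)\to\mathbb R^n$ be Lipschitz and injective, satisfy Definition 2.1(b), and have $|F|\le a$. Then

$$|F(y)-F(x)|\le12K^2a\,(2|y-x|/s)^{1/K}\qquad\text{for }|y-x|\le s/2.$$

*Proof.* Put $J=|\det F'|$. Almost everywhere, $\|F'\|^n\le K^nJ$, and the product of the $n-1$ largest singular values of $F'$ is at most $(KJ)^{(n-1)/n}$.

Let $V(t)=\int_{\mathbb B(x,t)}J$, the volume of $F(\mathbb B(x,t))$. The isoperimetric and Hölder inequalities give, for almost every $t$,

$$n\omega^{1/n}V^{\frac{n-1}n}\le\int_{\partial\mathbb B(x,t)}(KJ)^{\frac{n-1}n}\le(KV')^{\frac{n-1}n}(n\omega t^{n-1})^{1/n}.$$

Hence $nV\le KtV'$, so $V(t)t^{-n/K}$ is nondecreasing. Since $V(s)\le\omega a^n$, we obtain $E(F,\mathbb B(x,t))\le Ka(t/s)^{1/K}$ for $t\le s$. Similarly, $E(F,\mathbb B(y,t))\le Ka(2t/s)^{1/K}$ for $t\le s/2$.

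Let $r=|y-x|$. Sum (5) over the radii $2^{-j}r$ and use $1-2^{-1/K}\ge1/(2K)$. For $z=x$ and $z=y$ this gives

$$|F(z)-F_{\mathbb B(z,r)}|\le4K^2a(2r/s)^{1/K}.$$

By (5), each of the two means is within $2Ka(2r/s)^{1/K}$ of $F_{\mathbb B(x,2r)}$. ∎

**Lemma 3.2.** There is an absolute $C$ such that, with $\tau=e^{-CK^6}$, every $g\in\mathcal G_n(K)$ satisfies

$$z\ne x^*,\quad |y-x^*|\le\tau|z-x^*|\quad\Longrightarrow\quad|g(y)|<|g(z)|. \tag{6}$$

*Proof.* By translation and scaling, assume $x^*=0$ and $|z|=1$. Put

$$M(r)=\max_{|x|\le r}|g(x)|,\qquad m(r)=\min_{|x|\ge r}|g(x)|,\qquad\vartheta=\tfrac12(48K^2)^{-K}.$$

We bound $M(1)/m(1)$, choosing radii as in Borel's growth lemma.

Let $r_j=2-1/j$. Since $M$ is bounded on $[1,2]$, there is a least $j\ge1$ with $M(r_{j+1})\le2M(r_j)$. Apply Lemma 3.1 at a point attaining $M(r_j)$, with $s=r_{j+1}-r_j$. We get a ball $\mathbb B_+\subset\mathbb B(0,2)$ of radius $\vartheta/(j(j+1))$ on which

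$$|g|\ge M(r_j)/2\ge2^{j-2}M(1).$$

Let $r_i'=(1+1/i)/2$. Since $m(r_i')\ge1/2$, there is a least $i\ge1$ with $m(r'_{i+1})\ge m(r'_i)/2$. As $g$ is open, $m(r_i')$ is attained on the sphere $|x|=r_i'$. Apply Lemma 3.1 there to $g/|g|^2$, with $s=r_i'-r_{i+1}'$. This map satisfies (b) because inversion is conformal. We get a ball $\mathbb B_-\subset\mathbb B(0,2)$ of radius $\vartheta/(2i(i+1))$ on which

$$|g|\le2m(r_i')\le2^{2-i}m(1).$$

Set $h=\log_2(M(1)/m(1))+i+j-4$, and suppose $h\ge4$. Then $i+j\le2h$. Let $u$ be $\log_2|g|$ truncated to the interval between the logarithms of the two displayed bounds. Then $u_{\mathbb B_+}-u_{\mathbb B_-}=h$. The change of variables $y=g(x)$ gives

$$\int|\nabla u|^n\le(K/\ln2)^n\,n\omega h\ln2,$$

so $E(u,\mathbb B)\le3K\sqrt h$ for every ball.

Each of $\mathbb B_\pm$ is joined to $\mathbb B(0,2)$ by a nested chain of at most $C(K\ln(2K)+\ln h)$ balls whose radii at most double at each step. By (5),

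$$h\le CK\sqrt h\,(K\ln(2K)+\ln h),$$

and therefore $h\le CK^5$. This bound is trivial when $h<4$. In either case $M(1)\le2^{CK^5}m(1)$.

Finally, Lemma 3.1 at the origin gives $M(\tau)\le12K^2(2\tau)^{1/K}M(1)$. This is less than $m(1)$ for $\tau=e^{-CK^6}$ with $C$ large enough. ∎

**Theorem 3.1.** Let $n\ge2$, $K\ge1$ and $g\in\mathcal G_n(K)$. With $\tau$ from Lemma 3.2, Algorithm 3.1 outputs a point within $\varepsilon$ of $x^*$. It uses at most $e^{CK^6n}\lceil\log_2(1/\varepsilon)\rceil$ values of $g$ and no derivatives.

*Proof.* Suppose $|x^k-x^*|\le2^{-k}$, as holds for $k=0$. Some net point $y$ has $|y-x^*|\le\tau2^{-k-1}$. If $|x^{k+1}-x^*|>2^{-k-1}$, then (6) gives $|g(y)|<|g(x^{k+1})|$, contrary to the choice of $x^{k+1}$. The result follows by induction. ∎

**Remark 3.1.** In (1), the maps $f_i\circ g_i^{-1}$ are monotone and Lipschitz. If $g_i$ is locally Lipschitz and satisfies (b), Theorem 3.1, after translation and scaling, evaluates this map at a cost per bit that is exponential only in the dimension of block $i$.

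## 4 The Lower Bound

Call a rule $x_t\mapsto y_t$ *online* if $y_t$ depends only on $x_1,\dots,x_t$. The rules below are deterministic, and their guarantees hold for every sequence.

Lemma 2.2 gives an embedding for each initial segment of a sequence. To combine these embeddings, we need a stable way to select a few relevant times.

A *profile* of length $N$ is a vector $q\in[0,1]^N$ with $\max_tq_t=1$ and $q_t\ge\min\{q_{t'},q_{t''}\}$ whenever $t'\le t\le t''$. An *$(s,H)$-selector* is a family of functions $p_{c,t}$ from profiles to $[0,1]$, indexed by $1\le c\le s$ and $1\le t\le N$. Each must be $H$-Lipschitz in the maximum norm, and for every profile:

(i) $p_{c,t}(q)>0$ implies $q_t>0$;

(ii) for each $c$, at most one $t$ has $p_{c,t}(q)>0$;

(iii) some $p_{c,t}(q)$ equals $1$.

Let $\ell(N)=\lfloor\log_2N\rfloor+1$, and let $\ell_4$ be its fourth iterate. The reduction from $N$ to $\ell(N)$ below adapts the recursion for quasi-concave problems of Beimel, Nissim and Stemmer [18].

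**Lemma 4.1.** For every $N$ there is a $(162,\,512\,\ell_4(N)^2)$-selector.

*Proof.* First, every length $N$ admits a $(2,2N^2)$-selector. The mean $\bar t=\sum tq_t/\sum q_t$ is $N^2$-Lipschitz on profiles. It lies between the ends of the support of $q$, which is an interval of integers. Take $p_{c,t}=\min\{1,2(1-|t-\bar t|)_+\}$ for $t\equiv c\pmod2$, and zero otherwise.

It now suffices to turn an $(s,H)$-selector $p'$ of length $\ell(N)$, with $H\ge1$, into a $(3s,4H)$-selector of length $N$, and to do this four times.

Extend $q$ by zero to $\mathbb Z$, and let $L(z)=\max\{q_t:2^z\text{ divides }t\}$. Then $L$ is nonincreasing, $L(0)=1$ and $L(\ell(N))=0$. For $0\le z<\ell(N)$ put

$$q'_z=\big(\min\{1,\ 4L(z)-1,\ 3-4L(z+1)\}\big)_+.$$

This is a profile: it is a truncated minimum of monotone sequences, and it equals $1$ at the last $z$ with $L(z)\ge1/2$. The map $q\mapsto q'$ is $4$-Lipschitz.

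For $i\in\mathbb Z$ and $e\in\{0,1,2\}$, let $I_{z,i}=\{t:2^{z+1}i<t<2^{z+1}(i+1)\}$ and $t(z,i,e)=2^z(2i+e)$. Define

$$W_{c,e}(z,i)=\min\Big\{p'_{c,z}(q'),\ \big(4\max_{t\in I_{z,i}}q_t-3\big)_+,\ 4q_{t(z,i,e)}\Big\}.$$

Let $p_{(c,e),t}$ be the maximum of $W_{c,e}(z,i)$ over the pairs with $t(z,i,e)=t$, or zero if there are none. These functions are $4H$-Lipschitz and satisfy (i).

If $W_{c,e}(z,i)>0$, then $c$ determines $z$, and $q_z'>0$. Hence $L(z+1)<3/4$, so the interval $\{t:q_t>3/4\}$ lies in a single $I_{z,i}$. This determines $i$ and proves (ii).

For (iii), choose $c,z$ with $p'_{c,z}(q')=1$, and choose $i$ so that $I_{z,i}$ contains a maximizer of $q$. Since $L(z)>1/4$, some multiple $t'$ of $2^z$ has $q_{t'}>1/4$. Either $t'$ is one of the three points $t(z,i,e)$, or one of these points lies between $t'$ and the maximizer. Thus $q_{t(z,i,e)}>1/4$ for some $e$, and then $W_{c,e}(z,i)=1$. ∎

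**Assumptions.** Through Lemma 4.6, fix $\alpha\in[1/2,1)$, integers $k,N\ge1$ and a number $\Lambda$ with

$$N\le\Lambda^{k/8},\qquad\Lambda\ge512\,\ell_4(N)^2,\qquad\Lambda\ge1/(1-\alpha). \tag{7}$$

We write $X\lesssim Y$ if $X\le\Lambda^CY$ with an absolute $C$, and $X\approx Y$ if also $Y\lesssim X$. When such a relation is a hypothesis, the exponents in the conclusion depend only on its exponent.

**Lemma 4.2.** Let $H=\Lambda^5$ and $r>0$. There is an online rule sending $x_1,\dots,x_N\in\mathbb R^n$ to $\psi_1,\dots,\psi_N\in\mathbb R^{162(2k+1)}$ such that

$$|\psi_s-\psi_t|\le H\min\{1,|x_s-x_t|/r\},$$

and $|\psi_s-\psi_t|\ge1$ whenever $|x_s-x_t|\ge r$.

*Proof.* By scaling, take $r=1$. Let $S_t=\{x_1,\dots,x_t\}$, $d_t=\operatorname{dist}(\cdot,S_t)$, $d_0=\infty$ and $\rho=1/(16\Lambda)$.

Apply Lemma 2.2 to $\gamma(S_t)$ with all $u_i=0$. Extend $x\mapsto G(\gamma(x)-\gamma(x_1))$ from $S_t$ by Lemma 2.1(a), and project onto $\mathbb B(0,2)$. This gives a $1$-Lipschitz map $\phi_t:\mathbb R^n\to\mathbb B(0,2)\subset\mathbb R^k$ depending only on $x_1,\dots,x_t$. Passing to nearest points of $S_t$ and using (3), we get

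$$|\phi_t(x)-\phi_t(x')|\ge\frac1{4\Lambda}-2\rho=\frac1{8\Lambda}\quad\text{if }d_t(x),d_t(x')<\rho,\ |x-x'|\ge1. \tag{8}$$

Fix in advance $1/\Lambda$-separated points $v_1,\dots,v_N$ in the unit ball of $\mathbb R^k$. Put $z_t(x)=(1,v_t,\phi_t(x))$, so that $|z_t|\le3$. For $x\in S_N$ define

$$q_t(x)=\big(\min\{1,\ 2-2d_t(x)/\rho,\ 2d_{t-1}(x)/\rho\}\big)_+.$$

This is a profile, equal to $1$ at the first $t$ with $d_t(x)\le\rho/2$. It is $32\Lambda$-Lipschitz in $x$, and $q_t(x)>0$ implies $d_t(x)<\rho$. With the selector of Lemma 4.1, set

$$\Psi_c(x)=\sum_tp_{c,t}(q(x))\,z_t(x),\qquad\psi_s=32\Lambda\,(\Psi_c(x_s))_{c\le162}.$$

Since $q_t(x_s)=0$ for $t>s$, the whole profile $q(x_s)$ is known at time $s$. By (i), the rule is online.

By (ii), $|\Psi_c|\le3$, and at most two indices contribute to $\Delta\Psi_c$. Hence $|\Delta\Psi_c|\le(192\Lambda^2+1)|x-x'|$. As $\Lambda\ge512$, the upper bound follows.

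Now let $|x-x'|\ge1$. Choose $c,t$ with $p_{c,t}(q(x))=1$, and suppose $\sigma:=|\Delta\Psi_c|<1$. The first coordinate shows that $\Psi_c(x')=a\,z_{t'}(x')$ for some $t'$, with $a=p_{c,t'}(q(x'))\ge1-\sigma>0$. Therefore $|z_t(x)-z_{t'}(x')|\le4\sigma$. This distance is at least $1/\Lambda$ if $t\ne t'$, and at least $1/(8\Lambda)$ by (8) if $t=t'$. Thus $\sigma\ge1/(32\Lambda)$. ∎

**Lemma 4.3.** Let $p=\lceil2/(1-\alpha)\rceil$. There is an online rule sending $x_1,\dots,x_N\in\mathbb R^n$ to $y_1,\dots,y_N\in\mathbb R^{162p(2k+1)}$, with $y_1=0$ and

$$|y_s-y_t|\approx|x_s-x_t|^\alpha\quad\text{for all }s,t.$$

*Proof.* We sum over scales as in [19]. Let $\Gamma=2H+1$, and let $\psi^j$ be the rule of Lemma 4.2 for $r=\Gamma^j$, $j\in\mathbb Z$. Define $y_t$ as the sum of the vectors $\Gamma^{j\alpha}(\psi^j_t-\psi^j_1)$, placing the $j$th vector in block $j\bmod p$ of $p$ orthogonal blocks.

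For a pair at distance $\delta$, the contributions to $|y_s-y_t|$ total at most

$$\sum_jH\Gamma^{j\alpha}\min\{1,\delta\Gamma^{-j}\}\le\frac{CH}{1-\alpha}\,\delta^\alpha.$$

This proves both convergence and the upper bound.

If $\Gamma^j\le\delta<\Gamma^{j+1}$, the $j$th contribution has norm at least $\Gamma^{j\alpha}$. Since $p(1-\alpha)\ge2$ and $p\alpha\ge2$, the other contributions in its block total at most

$$H\Gamma^{j\alpha}\sum_{i\ge1}(\Gamma^{1-2i}+\Gamma^{-2i})=\Gamma^{j\alpha}/2.$$

Hence $|y_s-y_t|\ge\delta^\alpha/(2\Gamma)$. ∎

We next extend such data to the whole space. The first tool is a Whitney-type lemma whose constant is independent of both dimensions.

**Lemma 4.4.** Let $S$ be a finite nonempty subset of a Euclidean space, let $d=\operatorname{dist}(\cdot,S)$, and let $\nu\in[1/2,2]$. Suppose $f$ maps $S$ into a Euclidean space $Y$ with $|\Delta f|\le|x-x'|^\nu$. Then $f$ has an extension $\tilde f$ to the whole space, constant near each point of $S$, such that

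$$|\Delta\tilde f|\le C\delta\,(\delta+d(x)+d(x'))^{\nu-1},\qquad\delta=|x-x'|>0.$$

*Proof.* For $v\in L^2$ within $1/20$ of $\gamma(Y)$, choose a minimizer $\pi(v)$ of $a\mapsto|v-\gamma(a)|$. One exists because, by (3), the sublevel set at height $1/10$ is compact. For two such vectors we claim that

$$|\pi(v)-\pi(v')|\le4|v-v'|\quad\text{if }|v-v'|\le1/4. \tag{9}$$

Put $a=\pi(v)$, $a'=\pi(v')$ and $\xi=\gamma(a)-\gamma(a')$. Then $|\xi|<1/2$, so $|a-a'|\le2|\xi|$ by (3). The vector $v-\gamma(a)$ is orthogonal to the range of $\gamma'(a)$, and likewise at $a'$. By (4),

$$\langle v-v',\xi\rangle\ge|\xi|^2-|a-a'|^2/10\ge|\xi|^2/2,$$

which proves (9).

For $r>0$, let $S_r$ be a maximal $r$-separated subset of $S$, and put $T=80000\,r^\nu$. For $t\ge1$ we have $\min\{2,t^\nu/80000\}\le t/200$. So $x\mapsto\gamma(f(x)/T)$ is $1/(200r)$-Lipschitz on $S_r$. Let $v_r$ be a Kirszbraun extension of it.

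On $\{d\le8r\}$, the values of $v_r$ are within $9/200$ of $\gamma(Y)$. Thus $f_r=T\,\pi\circ v_r$ is defined there, and it equals $f$ on $S_r$. By (9), on this set,

$$|\Delta f_r|\le Cr^{\nu-1}\delta\ \text{ if }\delta\le50r,\qquad|f_r(x)-f(s)|\le Cr^\nu\ \text{ if }s\in S,\ |x-s|\le8r. \tag{10}$$

For the second estimate, compare both values with $f$ at a point of $S_r$ within $r$ of $s$. When the points of $S$ are more than $100r$ apart, redefine $f_r=f(s)$ on each $\mathbb B(s,8r)$. This preserves (10).

Off $S$, put $\chi_j=(1-|\log_2d-j|)_+$ and $\tilde f=\sum_j\chi_jf_{2^j}$. The weights sum to one, and $\tilde f$ equals $f(s)$ near each $s\in S$. If $s_x$ is a point of $S$ nearest to $x$, then $|\tilde f(x)-f(s_x)|\le Cd(x)^\nu$.

Assume $d(x)\ge d(x')$. If $\delta\ge d(x)/2$, comparison with $f(s_x)$ and $f(s_{x'})$ gives $|\Delta\tilde f|\le C\delta^\nu$, as required. Otherwise only indices with $d(x)/4<2^j<2d(x)$ contribute, and

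$$\Delta\tilde f=\sum_j\chi_j(x)\,\Delta f_{2^j}+\sum_j\Delta\chi_j\,\big(f_{2^j}(x')-f(s_x)\big).$$

Since $|\Delta\chi_j|\le C\delta/d(x)$, (10) bounds this by $C\delta\,d(x)^{\nu-1}$. ∎

**Lemma 4.5.** Write $\mathbb R^n=U\times W$ with $U=\mathbb R^k$, and identify $U$ and $W$ with the coordinate subspaces. Let $S\subset\mathbb R^n$ be nonempty with at most $N$ points, and let $f:S\to W$ satisfy $|\Delta f|\approx|x-x'|^\alpha$. There is a number $M$ with $1\le M\lesssim1$ such that, for every sufficiently small $\eta>0$, $f$ has an extension $F:\mathbb R^n\to\mathbb R^n$ with

$$|\Delta F|\approx\delta\,(\delta+d(x)+\eta)^{\alpha-1},\qquad\delta=|x-x'|, \tag{11}$$

and $F(x)=f(s)+M\eta^{\alpha-1}(x-s)$ near each $s\in S$.

*Proof.* We first move $S$ into $U$ by shears, as in [22]. Write its points as $(u_i,w_i)$, and take $G$ from Lemma 2.2. Using Lemma 4.4 with $\nu=1$, extend $w_i\mapsto Gw_i$ to $\phi_1$ and $u_i+Gw_i\mapsto w_i$ to $\phi_2$. Apply $(u,w)\mapsto(u+\phi_1(w),w)$ and then $(u,w)\mapsto(u,w-\phi_2(u))$. The composite and its inverse have Lipschitz constants $\lesssim1$. It is a translation near each point of $S$ and maps $S$ into $U$. We may therefore assume $S\subset U$.

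*A radial estimate.* For $z=(w,\theta)$ with $\theta$ scalar, let $|z|_\eta=\max\{|z|,\eta\}$ and $P(z)=|z|_\eta^{\alpha-1}w$. With $Z=\max\{|z|_\eta,|z'|_\eta\}$, we have

$$\tfrac13|\Delta w|-2|\Delta\theta|\le Z^{1-\alpha}|\Delta P|\le2|\Delta z|. \tag{12}$$

For the upper bound, let $Z=|z|_\eta\ge Z'=|z'|_\eta$. Then

$$|\Delta P|\le Z^{\alpha-1}|\Delta z|+Z'\big(Z'^{\,\alpha-1}-Z^{\alpha-1}\big),$$

and the last term is at most $Z^{\alpha-1}(Z-Z')\le Z^{\alpha-1}|\Delta z|$.

For the lower bound, assume $|w|\ge|w'|$ and put $z''=(w,\theta')$. The upper bound gives $|P(z)-P(z'')|\le2Z^{\alpha-1}|\Delta\theta|$. On the segment from $z''$ to $z'$, the derivative of $P$ in $w$ is symmetric with eigenvalues at least $\alpha(\sqrt2Z)^{\alpha-1}\ge Z^{\alpha-1}/3$. This proves (12).

*Construction.* By Lemma 4.4 with $\nu=\alpha$ and $\nu=1/\alpha$, extend $f$ to $\tilde f:\mathbb R^n\to W$ and $f^{-1}$ to $h:W\to U$. Take $\eta$ so small that $\tilde f$ is constant on each $\mathbb B(s,\eta)$. Put $R=\delta+d(x)+d(x')+\eta$, which is within a factor two of $\delta+d(x)+\eta$.

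If $R\le2\eta$, then $\Delta\tilde f=0$. So Lemma 4.4 gives, in all cases, $|\Delta\tilde f|\le D\delta R^{\alpha-1}$, where $1\le D\lesssim1$ and $D$ is independent of $\eta$. Set $M=6D$. For $x=(u,w)$ define

$$v(x)=MP(w,\operatorname{dist}(u,S))+\tilde f(x),\qquad a(x)=u-h(v(x)),$$

$$\theta(x)=\operatorname{dist}(v(x),f(S))^{1/\alpha},\qquad F(x)=\big(MP(a(x),\theta(x)),\,v(x)\big).$$

The functions $a$ and $\theta$ are continuous and vanish on $S$. Since $\tilde f$ and $h$ are locally constant at the data points, $F$ has the stated affine form near each $s\in S$.

*Lower bound in (11).* Note that $|(w,\operatorname{dist}(u,S))|=d(x)$, and that

$$\min\{\delta,Z\}Z^{\alpha-1}\le2\delta(\delta+Z)^{\alpha-1}\quad\text{for all }Z>0. \tag{13}$$

In (12) we always have $|\Delta z|\le2Z$. Hence (12) and (13) give

$$|\Delta v|\lesssim\delta R^{\alpha-1}. \tag{14}$$

In particular, $|\Delta v|\lesssim R^\alpha$. Comparing $x$ with a nearest point of $S$ also gives $\operatorname{dist}(v(x),f(S))\lesssim d(x)^\alpha$. The estimate for $h$ from Lemma 4.4 and the mean value theorem now give

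$$|\Delta(h\circ v)|+|\Delta\theta|\lesssim R^{1-\alpha}|\Delta v|\lesssim\delta. \tag{15}$$

Thus $|\Delta(a,\theta)|\lesssim\delta$ and $|(a(x),\theta(x))|\lesssim d(x)$.

By (12) and the definition of $v$,

$$\tfrac13|\Delta w|-2|\Delta u|\le\big(R^{1-\alpha}|\Delta v|+D\delta\big)/M.$$

So $\delta\le14|\Delta u|+R^{1-\alpha}|\Delta v|$. With (15), this yields

$$\delta\lesssim|\Delta a|+R^{1-\alpha}|\Delta v|. \tag{16}$$

Apply (12) to $(a,\theta)$, for which $Z\lesssim R$, and use (15). We get $|\Delta a|\lesssim R^{1-\alpha}|\Delta F|$. Together with (16), this is the lower bound.

*Upper bound in (11).* Suppose $d(x)>\eta$. Choose $s\in S$ with $f(s)$ nearest to $v(x)$, and apply (16) to the pair $x,s$. Here $d(x)\le\delta$ and $R\le3\delta$, so

$$\delta\lesssim|a(x)|+\delta^{1-\alpha}\theta(x)^\alpha.$$

As $1/\alpha\le2$, it follows that $d(x)\lesssim|a(x)|+\theta(x)$. Thus $|(a(x),\theta(x))|_\eta\approx\max\{d(x),\eta\}$ for every $x$. Now (12) and (13) give $|\Delta P(a,\theta)|\lesssim\delta R^{\alpha-1}$. With (14), this completes the proof. ∎

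The scale $\eta$ depends on the whole set $S$, so the germs of $F$ cannot be announced online. Also, $F$ does not expand large distances. The next lemma corrects both defects. Let

$$\Phi(y)=(1+|y|^2)^{\frac{1-\alpha}{2\alpha}}\,y.$$

**Lemma 4.6.** In Lemma 4.5, suppose also that $0\in S$ and $f(0)=0$. There is a locally Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ with $G(x)=\Phi(f(s)+x-s)$ near each $s\in S$, and

$$|G(x)-G(x')|\approx\varphi_x(|x-x'|).$$

Here $\varphi_x(\delta)/\delta^\alpha$ is nondecreasing in $\delta$, and $\delta\lesssim\varphi_x(\delta)\le\delta^\alpha(1+|x|+\delta)^{1-\alpha}$.

*Proof.* Take $\eta\le1$ so small that the points of $S$ are at least $4\eta$ apart. Put

$$L=M\eta^{\alpha-1},\qquad\mu(r)=\min\{1,\max\{r/\eta,1/L\}\}.$$

Let $\sigma(x)=s+\mu(|x-s|)(x-s)$ on each $\mathbb B(s,\eta)$, and $\sigma(x)=x$ elsewhere. We claim that

$$|\Delta\sigma|\approx\delta\,\mu(\delta+d(x)). \tag{17}$$

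The Jacobian of $\sigma$ is symmetric, with eigenvalues between $\mu(d)$ and $2\mu(d)$. Integration along $[x,x']$ gives the upper bound.

For the lower bound, put $r=\min\{\eta,\delta+d(x)\}/16$. Since $\mu(r)\ge\mu(\delta+d(x))/16$, it suffices that $d\ge r$ on half of the segment. This is clear if $d(x)\ge2\delta$. Otherwise $r\le3\delta/16$. The segment meets at most $1+\delta/(2\eta)$ of the balls $\mathbb B(s,r)$, in total length at most $2r+\delta r/\eta\le\delta/2$. This proves (17).

Set $G=\Phi\circ F\circ\sigma$. It has the stated germs. The Jacobian of $\Phi$ is symmetric, with eigenvalues between one and two times $(1+|y|^2)^{(1-\alpha)/(2\alpha)}$. Integrating along a segment gives

$$|\Delta\Phi|\approx|y-y'|(1+|y|+|y'|)^{(1-\alpha)/\alpha}.$$

For the lower bound here, use the quarter of the segment next to the endpoint of larger norm.

Since $|\sigma(x)-x|\le\eta\le1$, (11) at the origin gives $1+|F(\sigma(x))|\approx(1+|x|)^\alpha$. Combining these estimates with (11) and (17), we obtain $|\Delta G|\approx\varphi_x(\delta)$, where

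$$\varphi_x(\delta)=\delta\,\mu(\delta+d(x))\left(\frac{1+|x|+\delta}{\delta+d(x)+\eta}\right)^{1-\alpha}.$$

This formula gives local Lipschitz continuity, the monotonicity and the upper bound on $\varphi_x$. If $\delta+d(x)\ge\eta$, then $\varphi_x(\delta)\ge\delta$, because $d(x)\le|x|$. Otherwise $\varphi_x(\delta)\ge\delta(2\eta)^{\alpha-1}/L\ge\delta/(2M)$. ∎

**Theorem 4.1.** There is an absolute $c>0$ with the following property. Let $\alpha\in[1/2,1)$, let $n$ be sufficiently large in terms of $\alpha$, and let $K\ge\log_2\log_2n$. For every deterministic method making at most $K^{c(1-\alpha)n}$ evaluations, there is $g\in\mathcal G_n(K)$ such that

(a) the output satisfies $|\hat x-x^*|>1/2$;

(b) $|g(x)|\ge|g(0)|>0$ at $\hat x$ and at every evaluation point;

(c) $|g(x)-g(x')|\le K\delta^\alpha(1+|x|+\delta)^{1-\alpha}$, where $\delta=|x-x'|$;

(d) whenever $0<|x-y|\le|x-z|$,

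$$|g(x)-g(y)|\le K\left(\frac{|x-y|}{|x-z|}\right)^{\alpha}|g(x)-g(z)|. \tag{18}$$

Taking $\alpha=1/2$ gives the lower bound in (2).

*Proof.* Let $C_0\ge1$ be the absolute exponent appearing in (19) below. Put

$$p=\lceil2/(1-\alpha)\rceil,\quad k=\lfloor n/(500p)\rfloor,\quad\Lambda=K^{1/(2C_0)},\quad N=\lfloor\Lambda^{k/8}\rfloor.$$

We have $N\le K^n$ and $n\le2^{2^K}$, so $\ell_4(N)\le C\ln(2K)$. Since $K$ is large when $n$ is large, (7) holds. Also $N-3\ge K^{c(1-\alpha)n}$ for a suitable absolute $c$.

Since $k+162p(2k+1)+1\le n$, we can place the target space of Lemma 4.3 inside $W=\mathbb R^{n-k}$, orthogonal to a unit vector $e\in W$.

Start with $x_1=0$, and feed the successive evaluation points to the rule of Lemma 4.3. At $x_t$, answer with the germ of

$$x\mapsto\Lambda^{C_0}\big(\Phi(y_t+x-x_t)-\Phi(e)\big).$$

This is possible because the rule is online. Repeated points receive the same answer. When the method stops, append $\hat x$ to the sequence, which then has at most $N-2$ terms.

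Since $2^{-n}+N\Lambda^{-n}<1$, comparison of volumes gives a point $x^*\in\mathbb B(0,1)$ with $|x^*-\hat x|>1/2$ and $|x^*-x_t|\ge1/\Lambda$ for all $t$. Let $S$ consist of $x^*$ and the $x_t$, and put $f(x_t)=y_t$ and $f(x^*)=e$. Then

$$|e-y_t|\approx1+|x_t|^\alpha\approx|x^*-x_t|^\alpha.$$

So Lemma 4.6 applies. It gives a map $G$ with

$$\Lambda^{-C_0}\max\{\delta,\varphi_x(\delta)\}\le|\Delta G|\le\Lambda^{C_0}\varphi_x(\delta). \tag{19}$$

The exponent $C_0$ is the same for all parameters satisfying (7), so its earlier use is not circular.

Define $g=\Lambda^{C_0}(G-\Phi(e))$. It is locally Lipschitz, vanishes at $x^*$, and satisfies

$$\max\{\delta,\varphi_x(\delta)\}\le|\Delta g|\le K\varphi_x(\delta).$$

This gives nonsingularity, (c) and (d). At a point of differentiability, let $|x-y|=|x-z|\to0$ in (18). The condition number of $g'(x)$ is then at most $K$. Hence $g\in\mathcal G_n(K)$.

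The germs of $g$ agree with all the answers, so the method run on $g$ outputs $\hat x$. This proves (a). Finally, $\Phi(y_t)$ is orthogonal to $\Phi(e)$ and $y_1=0$, which proves (b). ∎

**Remark 4.1.** On the subclass of $\mathcal G_n(K)$ satisfying (18) with $\alpha=1/2$, property (6) holds with $\tau=1/(4K^2)$. Algorithm 3.1 then uses at most $(17K^2)^n$ values per step. For large $n$ and $K\ge\log_2\log_2n$, the complexity of this subclass at $\varepsilon=1/2$ is therefore $K^{\Theta(n)}$.

**Remark 4.2.** Each further reduction in Lemma 4.1 costs a factor three in dimension and adds one logarithm. Thus $\log_2\log_2n$ in Theorem 4.1 can be replaced by any fixed iterate of the logarithm. The constant $c$ and the threshold for $n$ then depend on the number of iterations.

We now return to (1). In the projection form (13) of [1], a step from $w=(x,y,\lambda)$ to $w^+$ with parameter $\beta>0$ requires

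$$f_1(x^+)+\beta[g_1(x^+)-g_1(x)-A^\top(\lambda^+-\lambda)]-\xi_x=P_{\mathcal X}[f_1(x^+)-\beta(g_1(x)-A^\top\lambda)-\xi_x],$$

the analogous equation for $y^+$, and $\lambda^+=\lambda-\beta(Af_1(x^+)+Bf_2(y^+)-b)$. With tolerance $\delta_0$, the errors must satisfy

$$|(\xi_x,\xi_y)|\le\delta_0|T(w)-T(w^+)|,\qquad T(w)=\big(\beta(g_1(x)-A^\top\lambda),\,\beta(g_2(y)-B^\top\lambda),\,\lambda\big).$$

**Theorem 4.2.** Let $n$ be sufficiently large, $K\ge\log_2\log_2n$, $\beta>0$ and $0\le\delta_0\le1$. Consider (1) with

$$f_1=g_1=g\in\mathcal G_n(K),\quad f_2=g_2=\mathrm{id}_{\mathbb R},\quad\mathcal X=\{0\},\quad\mathcal Y=\mathbb R,\quad A=0,\quad B=1,\quad b=0.$$

These problems satisfy Assumptions (A)–(D) of [1] with all moduli equal to one, and both operator pairs are strongly monotone with modulus one. Any deterministic method that computes an admissible step from $w=0$ for all of them needs more than $K^{cn}$ evaluations of $g$ in the worst case, for an absolute $c>0$.

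*Proof.* The assumptions follow from $\Delta f_1^\top\Delta g_1=|\Delta g|^2\ge|x-x'|^2$. A primal–dual solution is $(x^*,0,0)$.

The equations for $y^+$ and $\lambda^+$ read $y^+=\lambda^+=-\beta y^+$, so both vanish. Put $v=g(x^+)$ and $v_0=g(0)$. The first equation gives $\xi_x=v+\beta(v-v_0)$, and the error criterion implies

$$|v+\beta(v-v_0)|\le\beta|v-v_0|.$$

Squaring gives $(1+2\beta)|v|^2\le2\beta\,v^\top v_0$. So $|g(x^+)|<|g(0)|$ whenever $g(0)\ne0$. By Theorem 4.1(b) with $\alpha=1/2$, no deterministic method can guarantee this within the stated number of evaluations. ∎

## 5 Conclusions

For locally Lipschitz nonsingular equations, a bound $K$ on the condition number of the Jacobian is enough for linear convergence at a cost per step singly exponential in the dimension. For large $n$ and $K\ge\log_2\log_2n$, no deterministic method avoids exponential cost, even in exact arithmetic with derivatives. Strong monotonicity of an operator pair therefore does not, by itself, make the proximal subproblem of a GVI tractable.

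Our lower bound does not cover randomized methods, a value of $K$ independent of $n$, or maps with a uniformly bounded Lipschitz constant. On the full class $\mathcal G_n(K)$, the two bounds in (2) also differ in their dependence on $K$.
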